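# How Many Neighbors Does Vector Segmentation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector segmentation classifies a feature vector by cutting it into $c$ segments, finding the $k$ nearest neighbors of each segment, and pooling the $kc$ labels. It has been proposed as a substitute for a larger $k$. We determine when it is one, allowing any fixed way of counting the labels. We consider $K$ classes with independent segments, large dictionaries, and a squared Hellinger distance of at least $\varepsilon$ per segment between classes. With two classes, one neighbor suffices and the usual majority vote has a minimax optimal error exponent, up to a constant factor. With three or more classes the usual vote can fail for every $k$, and order $\sqrt{K/\varepsilon}$ neighbors are necessary and sufficient, however many segments there are. Above this threshold the minimax error exponent per segment is $\varepsilon\exp(-\Theta(1+K/(k\varepsilon)))$. It is attained by an explicit weighting of the votes. Nonnegative weights require order $K/\varepsilon$ neighbors.

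## 1. Introduction

Nearest neighbor search on pretrained features is attractive because classes and examples can be added without retraining. Gripon, Hacene, Löwe and Vermet [1] observed that its accuracy improves when the vectors are cut into segments that vote separately. They proved such an improvement in a model with rare outliers, in which several classes behave like two. They also suggested that using more segments is an alternative to using more neighbors. Related votes over feature subsets and random projections are studied in [2, 3, 4].

There are reasons for caution. With very small dictionaries, a nearest neighbor can do worse than chance [5]. With large ones, its label is a sample from the posterior distribution [6], so pooling labels amounts to adding posteriors. For independent segments one should multiply them instead, a difference known to matter for multiclass problems [7, 8]. Naive Bayes nearest neighbor methods [9, 10] approximate the product by means of distances. But $k$ labels do not reveal a posterior, and it is not clear how much of the product can be recovered from them. This leads to three questions:

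- Can many segments always make up for few neighbors?
- If not, how many neighbors are needed when the votes are counted in the best possible way?
- At what rate can segments and neighbors be exchanged?

To our knowledge these questions have not been studied. The closest impossibility results concern the aggregation of beliefs under an unknown prior [11, 12]. Here the prior is known and exact posteriors would suffice, so the obstacle is the finiteness of $k$. Our tools, polynomial approximation and moment matching, come from the estimation of entropy and support size [13, 14, 15]. They have recently been used to estimate the accuracy of majority votes [16].

Section 2 sets up the model. Section 3 treats two classes, proves lower and upper bounds for more classes, and collects the answers in Theorem 3.9. Section 4 works through a small example, and Section 5 concludes.

## 2. Ballots and counting rules

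Words belong to $\mathbb R^d=(\mathbb R^l)^c$. A *problem* consists of probability measures $P_{a,j}$ on $\mathbb R^l$, for classes $1\le a\le K$ and segments $1\le j\le c$. A word of class $a$ has independent segments with laws $P_{a,1},\dots,P_{a,c}$. Put
$$M_j=\sum_a P_{a,j},\qquad \eta_{a,j}=\frac{dP_{a,j}}{dM_j}.$$
Thus $M_j$ has mass $K$, and $\eta_j(z)=(\eta_{a,j}(z))_a$ is the posterior in segment $j$. With $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, we call the problem *$\varepsilon$-separated* if
$$\frac1c\sum_{j=1}^c H^2(P_{a,j},P_{b,j})\ge\varepsilon\qquad\text{for all }a\ne b.$$
Throughout, $0<\varepsilon\le 1/100$.

The dictionary contains $n$ independent words of each class. Given a fresh word, the *ballot* of segment $j$ is the ordered list of the labels of its $k$ nearest neighbors in that segment. Ties are broken by independent uniform marks in $[0,1]$. Given the class of the fresh word, the $c$ ballots are independent.

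A *counting rule* is any map, possibly randomized, from the $c$ ballots to a class. It may depend on $K,k,c,\varepsilon$, but not on the problem. An important special case is given by weights $v_1,\dots,v_k\in\mathbb R$. If $N_{b,j}$ is the number of occurrences of $b$ in ballot $j$, the *weighted rule* outputs a class maximizing
$$\sum_{j=1}^c f(N_{b,j}),\qquad f(N)=v_1+\dots+v_N. \tag{1}$$
The rule of [1] has $v_i=1$ for all $i$. We call it *plain counting*.

The next statement is a version of the classical argument of [6].

**Proposition 2.1.** *For a fresh word of class $a$, the law of ballot $j$ converges, as $n\to\infty$, to*
$$Q_{a,j}=\int \eta_j(z)^{\otimes k}\,P_{a,j}(dz).$$

**Proof:** Drop the index $j$ and fix $z$ in the support of $M$. Order marked points by their distance to $z$, then by their mark. Let $A_t$ be an initial set for this order with $(M\otimes\mathrm{Leb})(A_t)=t$. Its measure under $P_b\otimes\mathrm{Leb}$ is a convex combination of the $P_b$-measures of an open and a closed ball centered at $z$, with coefficients that do not depend on $b$.

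By the Besicovitch differentiation theorem, this measure is $(\eta_b(z)+o(1))t$ as $t\to0$, for $M$-almost every $z$. Record each dictionary point at $n$ times the value of $t$ at which it enters $A_t$. The classes then converge to independent Poisson processes with intensities $\eta_b(z)$. The first $k$ labels of their superposition are independent with law $\eta(z)$. Integrating over $z$ gives the claim. $\square$

From now on, probabilities refer to this limit. Let $R$ denote the error probability of a rule, averaged over the $K$ classes, and let
$$R^*=\inf_{\text{counting rules}}\ \sup_{\varepsilon\text{-separated problems}} R.$$
We write $B_i(x)=\binom ki x^i(1-x)^{k-i}$ and
$$\lambda=\frac{K}{k\varepsilon}.$$

## 3. Situations where segments can or cannot replace neighbors

### 3.1 When segments replace neighbors

For two classes and $k\le1/\varepsilon$, only the total number $kc$ of votes matters.

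**Proposition 3.1.** *Let $K=2$ and $\mu=\min(1,k\varepsilon)$. Then*
$$\tfrac14e^{-8c\varepsilon\mu}\le R^*\le e^{-c\varepsilon\mu/32},$$
*and plain counting achieves the upper bound.*

**Proof:** Suppose that the true class is 1. In a given segment put $u=\eta_1-\eta_2$, $V=(N_1-N_2)/k$ and $\Delta=\frac12\int u^2dM$. Since $\eta_1=(1+u)/2$ and $\int u\,dM=0$,
$$\mathbb EV=\Delta\ge\tfrac12H^2(P_1,P_2),\qquad \mathbb EV^2\le2\Delta+1/k.$$
For $\theta=\mu/8$ we obtain
$$\mathbb Ee^{-\theta V}\le1-\theta\Delta+\theta^2(2\Delta+1/k)\le1-\tfrac38\theta H^2(P_1,P_2)+\tfrac18\theta\varepsilon.$$
The product over the segments is at most $e^{-c\theta\varepsilon/4}$, and Markov's inequality gives the upper bound.

For the lower bound, use two points in each segment, with $P_1=(\frac{1+\sqrt\varepsilon}2,\frac{1-\sqrt\varepsilon}2)$ and $P_2$ its reversal. Then $\varepsilon\le H^2(P_1,P_2)\le2\varepsilon$. Regard $A=P_1^{\otimes k}$ and $A'=P_2^{\otimes k}$ as laws on ballots. We have $Q_1-Q_2=\sqrt\varepsilon(A-A')$ and $Q_1+Q_2=A+A'$, so
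$$H^2(Q_1,Q_2)\le\varepsilon\sum\frac{(A-A')^2}{A+A'}\le2\varepsilon H^2(A,A')\le4\varepsilon\mu.$$
By Le Cam's inequality, every rule has $R\ge\frac14(1-2\varepsilon\mu)^{2c}\ge\frac14e^{-8c\varepsilon\mu}$. $\square$

### 3.2 When segments do not replace neighbors

With a third class, plain counting fails even when words are base vectors perturbed by Gaussian noise. The effect resembles masking in regression on class indicators [17, Section 4.2].

**Proposition 3.2.** *Let $t_1<\dots<t_K$ be nonzero with sum $0$. Let words of class $a$ be $\tau t_a(1,\dots,1)$ plus standard Gaussian noise. Fix $l$, and let $\tau>0$ be sufficiently small. Then, for every $k$, plain counting outputs $1$ or $K$ with probability tending to one as $c\to\infty$. Its error tends to $1-2/K$.*

**Proof:** Let $p_a$ be the density of a segment of class $a$, and let $\bar p$ be the average of these densities. Under class $a$, the expected share of votes for $b$ is
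$$G_{ab}=\int\frac{p_ap_b}{K\bar p}=\frac1K+\frac1K\int\frac{(p_a-\bar p)(p_b-\bar p)}{\bar p}.$$
As $\tau\to0$, the function $(p_a-\bar p)/\tau$ converges to $t_a(z_1+\dots+z_l)$ times the standard Gaussian density. Dominated convergence gives
$$G_{ab}=\frac{1+\tau^2l\,t_at_b}{K}+o(\tau^2).$$
For small $\tau$, the unique maximizer is $b=K$ if $t_a>0$ and $b=1$ if $t_a<0$. The law of large numbers concludes the proof. $\square$

To defeat every counting rule, we arrange classes in pairs. The ballots of the first class in a pair will be almost unchanged when the two labels are exchanged. The classes of a pair differ mainly in regions dominated by other classes.

Let $K\ge3$, $I=\lfloor K/3\rfloor$ and $x_*=100\varepsilon/K$. Take finitely supported positive measures $\alpha$ on $[x_*,1]$ and $\beta$ on $[2x_*,1]$, with total masses $|\alpha|$ and $|\beta|$, such that
$$|\alpha|+|\beta|=1,\qquad \alpha(\{x_*\})\ge\tfrac45. \tag{2}$$
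Define a probability law $\pi$ on pairs $(x,\sigma)$ by
$$\pi(x,\tfrac23)=\frac{3u\,\alpha(\{x\})}{2x},\qquad \pi(x,\tfrac13)=\frac{3u\,\beta(\{x\})}{x},$$
where $u$ is the normalizing constant. By (2),
$$\tfrac23x_*\le u\le\tfrac56x_*,\qquad \mathbb E_\pi[\sigma x]=u,\qquad \mathbb E_\pi[(1-\sigma)x]=u\big(\tfrac12|\alpha|+2|\beta|\big)\le\tfrac45u.$$
In particular $\mathbb E_\pi x\le\frac32x_*$.

Represent the elements $\omega=(x_i,\sigma_i)_{i\le I}$ of the support of $\pi^{\otimes I}$ by distinct points of $\mathbb R^l$. Put $Y_i=\prod_{i'<i}(1-x_{i'})$, and define a probability vector $\eta(\omega)$ by
$$\eta_{2i-1}=\sigma_ix_iY_i,\quad \eta_{2i}=(1-\sigma_i)x_iY_i\quad(i\le I),\qquad \eta_b=\frac{Y_{I+1}}{K-2I}\quad(b>2I).$$
Give class $a$ the mass $\frac K6\eta_a(\omega)\pi^{\otimes I}(\omega)$ at $\omega$. Class $2i-1$ receives in total
$$w_i=\tfrac K6u(1-\mathbb E_\pi x)^{i-1},\qquad\text{where}\quad 5\varepsilon\le\tfrac{100}9\varepsilon(1-50\varepsilon)\le w_i\le14\varepsilon.$$
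Class $2i$ receives at most $\frac45w_i$, and each class $b>2I$ receives at most $\frac12$.

For each $i$, add a new point at which classes $2i-1$ and $2i$ both have mass $1-w_i$. Finally, put the remaining mass of each class on a new point of its own. Use the resulting laws in every segment.

**Proposition 3.3.** *This problem is $\varepsilon$-separated. Let $Q$ be the ballot law of class $2i-1$, and let $Q'$ be its image under the exchange of the labels $2i-1$ and $2i$. Then*
$$\mathrm{TV}(Q,Q')\le14\varepsilon\sum_{h=1}^k\Big|\int B_h\,d(\alpha-\beta)\Big|. \tag{3}$$

**Proof:** Every class $2i$ and every class $b>2I$ has a point of its own with mass at least $\varepsilon$. Two classes $2i-1$ and $2i'-1$ are separated by the points of mass $1-w_i$ and $1-w_{i'}$. This proves the first claim.

The point shared by pair $i$ contributes equally to $Q$ and $Q'$. With the remaining probability $w_i$, a segment of class $2i-1$ is one of the points $\omega$, where the posterior is $\eta(\omega)$. The conditional law of $\omega$ is proportional to $\sigma_ix_iY_i\,\pi^{\otimes I}$. Hence $(x_i,\sigma_i)$ is independent of the other coordinates and has law $\alpha\otimes\delta_{2/3}+\beta\otimes\delta_{1/3}$.

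Fix the other coordinates. Since $\eta$ is affine in $x_i$, we can write $\eta=(1-x_i)\eta^0+x_i\eta^{\sigma_i}$. The exchange of labels fixes $\eta^0$ and swaps $\eta^{2/3}$ with $\eta^{1/3}$. Let $S_h^\sigma$ be the law of a ballot with $h$ uniformly chosen entries drawn from $\eta^\sigma$ and the rest from $\eta^0$. Averaging over the other coordinates,
$$Q-Q'=w_i\sum_{h=0}^k\Big(\int B_h\,d(\alpha-\beta)\Big)\,\mathbb E\big[S_h^{2/3}-S_h^{1/3}\big].$$
The term $h=0$ vanishes, and (3) follows. $\square$

It remains to choose $\alpha$ and $\beta$ with matching moments.

**Proposition 3.4.** *Let $K\ge3$. If $k^2\le K/(800\varepsilon)$, then $R^*\ge\frac1{10}$ for every $c$. For all $k$, with $L=\lfloor\lambda/12800\rfloor$,*
$$R^*\ge\tfrac1{10}\exp\big(-28\cdot2^{-L}c\varepsilon\big). \tag{4}$$

**Proof:** We first reduce the claim to a bound on (3). Conjugating a rule by a uniformly random permutation of the labels does not increase its worst-case error. We may therefore assume that the rule commutes with permutations. Suppose that $\mathrm{TV}(Q,Q')\le t$ for every pair. Under class $2i-1$, the probabilities of the outputs $2i-1$ and $2i$ then differ by at most $1-(1-t)^c$. So this class is misclassified with probability at least $\frac12(1-t)^c$. As $I/K\ge\frac15$,
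$$R^*\ge\tfrac1{10}(1-t)^c. \tag{5}$$

Let $D\ge1$ be an integer such that $\xi:=8D^2x_*\le1$. Consider the nodes $t_i=\xi\sin^2(i\pi/2D)$, $0\le i\le D$, and their Lagrange polynomials $\Lambda_i$. We have $t_0=0$ and $t_1\ge8x_*$. Consequently $\Lambda_0(x_*)\le1$, and $\Lambda_i(x_*)=(-1)^{i-1}a_i$ with $a_i>0$ for $i\ge1$.

Let $T_D$ be the Chebyshev polynomial of degree $D$. The polynomial $T(x)=T_D(1-2x/\xi)$ equals $(-1)^i$ at $t_i$. Interpolating it and using $|T_D'|\le D^2$ on $[-1,1]$, we get
$$\sum_{i\ge1}a_i=\Lambda_0(x_*)-T(x_*)\le1-T(x_*)\le\frac{2D^2x_*}{\xi}=\frac14.$$
Let $\alpha$ and $\beta$ be the measures
$$\delta_{x_*}+\sum_{i\ge2\text{ even}}a_i\delta_{t_i}\qquad\text{and}\qquad\sum_{i\text{ odd}}a_i\delta_{t_i},$$
both divided by $1+\sum_{i\ge1}a_i$. They satisfy (2). By interpolation, $\alpha-\beta$ annihilates every polynomial of degree at most $D$ that vanishes at $0$.

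If $k^2\le K/(800\varepsilon)$, we can take $D=k$. The right side of (3) is then zero, and (5) gives the first claim. This also proves (4) when $L\ge k$.

If $1\le L<k$, take $D=L$, so that $\xi\le L/(16k)$. Expand
$$B_h(x)=\sum_{i\ge h}(-1)^{i-h}\binom ki\binom ih x^i.$$
The moments of orders $1,\dots,L$ cancel, and therefore
$$\sum_{h\ge1}\Big|\int B_h\,d(\alpha-\beta)\Big|\le\sum_{i>L}\binom ki(2\xi)^i\le\sum_{i>L}(e/8)^i\le2^{-L}.$$
Now (5) with $t=14\varepsilon2^{-L}$ gives (4).

If $L=0$, give all classes a common point of mass $1-\varepsilon$ and a point of their own of mass $\varepsilon$. Every rule then has $R\ge\frac12(1-\varepsilon)^c$, which again gives (4). $\square$

**Remark 3.5.** In these examples all $k$ distances are zero with probability tending to one, so reporting distances along with labels would not help. The bounds do not cover methods that search each class separately, as in [9], or that are calibrated on the dictionary. For instance, if the segments are identically distributed and the matrix $G_{ab}=\int\eta_a\eta_b\,dM$ is known, then $k=1$ suffices as $c\to\infty$. Indeed its rows are distinct, because $G_{aa}-2G_{ab}+G_{bb}>0$. Proposition 3.4 is thus the price of counting votes without such training.

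### 3.3 When there are enough neighbors

We now look for weights such that the expected score
$$s(x)=\mathbb Ef(N),\qquad N\sim\mathrm{Bin}(k,x),$$
imitates $\log x$. Differentiating gives
$$xs'(x)=\sum_{i=1}^k iv_iB_i(x). \tag{6}$$
The harmonic weights $v_i=1/i$, familiar from entropy estimation [18], give $xs'(x)=1-(1-x)^k$. The error term $(1-x)^k$ has integral $1/(k+1)$. By changing the first few weights we can reduce this integral to order $1/k^2$.

Fix an integer $0\le m\le k/2$, and set
$$\kappa=k-2m,\qquad \delta=\frac1{(m+1)(k-m+1)},\qquad W=2\cdot120^m.$$
We use the shifted Jacobi polynomials
$$q_i(x)=P_i^{(0,\kappa)}(1-2x)=\sum_{h=0}^i\binom ih\binom{i+\kappa}h(-x)^h(1-x)^{i-h}.$$
They satisfy $q_i(0)=1$ and are orthogonal on $[0,1]$ for the weight $(1-x)^\kappa$, with squared norms $1/(2i+\kappa+1)$ [19, Section 4.3]. Moreover,
$$(1-x)^{\kappa/2}|q_i(x)|\le1\qquad\text{on }[0,1]. \tag{7}$$
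This follows from [19, Theorem 7.2]: for polynomials $p_i$ orthogonal with respect to a nondecreasing weight $w$ on a finite interval, $\sqrt w\,|p_i|$ is maximal at the right endpoint.

Define $q$, $r$, the coefficients $\rho_i$ and the weights by
$$q=\delta\sum_{i=0}^m(2i+\kappa+1)q_i,\qquad r(x)=(1-x)^\kappa q(x)^2=\sum_{i=0}^k\rho_iB_i(x),\qquad v_i=\frac{1-\rho_i}i. \tag{8}$$

**Proposition 3.6.** *We have $xs'(x)=1-r(x)$, where $0\le r\le1$ and $\int_0^1r=\delta$. Moreover $|v_i|\le W/i$ for all $i$, and $v_i=1/i$ for $i>2m$.*

**Proof:** Since $\sum_{i\le m}(2i+\kappa+1)=1/\delta$, the polynomial $q$ is a convex combination of the $q_i$. Hence $\rho_0=r(0)=1$, and (6) gives the formula for $s'$. Inequality (7) gives $r\le1$, and orthogonality gives $\int r=\delta$.

Put $u=x/(1-x)$. For $i\le m$,
$$\frac{q_i(x)}{(1-x)^m}=(1+u)^{m-i}\sum_h\binom ih\binom{i+\kappa}h(-u)^h.$$
This polynomial in $u$ has degree at most $m$, and its coefficients are bounded in absolute value by those of $2^m(1+u)^k$. The same holds for $q(x)/(1-x)^m$, whose square is $\sum_i\rho_i\binom kiu^i$. Thus $\rho_i=0$ for $i>2m$, and for $1\le i\le2m$,
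$$|\rho_i|\le4^m\binom{2k}i\Big/\binom ki\le4^m(2e)^{2m}\le120^m.\qquad\square$$

The next inequality controls the bias and the fluctuations of the scores together.

**Proposition 3.7.** *Let $\theta=1/(512(m+1)W^2)$. Let $N\sim\mathrm{Bin}(k,x)$ and $N'\sim\mathrm{Bin}(k,y)$ have any joint law, and put $h=(\sqrt x-\sqrt y)^2$. Then*
$$x\,\mathbb Ee^{\theta(f(N')-f(N))}\le x+\theta\big(y-x-\tfrac18h+3\delta\big).$$

**Proof:** The case $x=0$ is clear, so let $x>0$. We first treat the means. Put $\varphi(t)=xe^{\theta(s(t)-s(x))}$, so that $\varphi'(t)=\theta\varphi(t)(1-r(t))/t$. Since $0\le s'(t)\le1/t$ and $\theta\le\frac12$,
$$\varphi(t)\le\sqrt{xt}\quad(t\ge x),\qquad \sqrt{xt}\le\varphi(t)\le x\quad(t\le x).$$
If $y\ge x$, integrating $\varphi'(t)\le\theta\sqrt{x/t}$ gives $\varphi(y)\le x+\theta(y-x-h)$. For $0<t\le x$ we have
$$\frac{\varphi'(t)}\theta\ge\sqrt{x/t}\,(1-r(t))\ge\big(2-\sqrt{t/x}\big)(1-r(t))\ge1+\frac{x-t}{2x}-2r(t).$$
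If $y<x$, integrate this over $[y,x]$ and use $(x-y)^2/x\ge h$. In both cases,
$$\varphi(y)\le x+\theta\big(y-x-\tfrac14h+2\delta\big),\qquad \varphi(y)\le\max(x,y). \tag{9}$$

We turn to the fluctuations. Let $\tilde N$ be an independent copy of $N$, and put $Z=\log\frac{N+1}{\tilde N+1}$. Since $1/i\le2\log(1+1/i)$, Proposition 3.6 gives $|f(N)-f(\tilde N)|\le2W|Z|$. With $g(x)=\min(1,1/(kx))$, and $g(0)=1$,
$$\mathbb E\cosh Z=\mathbb E[N+1]\;\mathbb E\Big[\frac1{N+1}\Big]\le(kx+1)g(x)\le1+g(x).$$
For $|a|\le1$ we have $\cosh(aZ)-1\le a^2(\cosh Z-1)$. Jensen's inequality and symmetry therefore give
$$\mathbb Ee^{\pm2\theta(f(N)-s(x))}\le\mathbb E\cosh(4\theta WZ)\le1+16\theta^2W^2g(x).$$
The same bound holds for $N'$ and $y$. By the Cauchy–Schwarz inequality,
$$x\,\mathbb Ee^{\theta(f(N')-f(N))}\le\varphi(y)\big(1+16\theta^2W^2g(\min(x,y))\big).$$

The product $\max(x,y)\,g(\min(x,y))$ is at most $4/k$ if $\min(x,y)\ge\frac14\max(x,y)$, and at most $4h$ otherwise. Hence the last bound exceeds $\varphi(y)$ by at most
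$$64\theta^2W^2\Big(h+\frac1k\Big)=\frac{\theta\,(h+1/k)}{8(m+1)}\le\theta\big(\tfrac18h+\delta\big).$$
Adding (9) finishes the proof. $\square$

**Proposition 3.8.** *If $(m+1)(k-m+1)\ge48K/\varepsilon$, then on every $\varepsilon$-separated problem the weights (8) give*
$$R\le K\exp\big(-2^{-15(m+1)}c\varepsilon\big).$$

**Proof:** Let $a$ be the true class and let $b\ne a$. Apply Proposition 3.7 with $x=\eta_{a,j}(z)$ and $y=\eta_{b,j}(z)$, and integrate against $M_j$. Both $x$ and $y$ have integral 1, and $M_j$ has mass $K$. Thus
$$\mathbb Ee^{\theta(f(N_{b,j})-f(N_{a,j}))}\le1-\theta\big(\tfrac18H^2(P_{a,j},P_{b,j})-3K\delta\big). \tag{10}$$
By assumption $3K\delta\le\varepsilon/16$. Multiplying over $j$, we see that $b$ scores at least as much as $a$ with probability at most $e^{-\theta c\varepsilon/16}$. Finally,
$$16/\theta=2^{15}(m+1)\,14400^m\le2^{15(m+1)},$$
and a union bound over $b$ gives the result. $\square$

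We can now answer the three questions.

**Theorem 3.9.** *There are absolute constants $\gamma,C>0$ such that the following holds for all $k,c\ge1$ and $0<\varepsilon\le1/100$.*

*(a) If $K=2$, then*
$$\tfrac14\exp\big(-Cc\varepsilon\min(1,k\varepsilon)\big)\le R^*\le\exp\big(-\gamma c\varepsilon\min(1,k\varepsilon)\big).$$

*(b) If $K\ge3$ and $k\le\frac1{29}\sqrt{K/\varepsilon}$, then $R^*\ge\frac1{10}$, whatever the number of segments.*

*(c) If $K\ge3$ and $k\ge14\sqrt{K/\varepsilon}$, then*
$$\tfrac1{10}\exp\Big(-Cc\varepsilon\,e^{-\gamma K/(k\varepsilon)}\Big)\le R^*\le K\exp\Big(-\gamma c\varepsilon\,e^{-CK/(k\varepsilon)}\Big).$$

**Proof:** Part (a) is Proposition 3.1. Part (b) and the lower bound in (c) follow from Proposition 3.4. For the upper bound take $m=\lfloor96\lambda\rfloor$. The assumption on $k$ gives $2m\le192\lambda\le k$. Hence $(m+1)(k-m+1)\ge48\lambda k=48K/\varepsilon$, and Proposition 3.8 applies. $\square$

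For $K\ge3$, segments therefore count only logarithmically. An error below $1/20$ requires $k\log(Cc\varepsilon)\ge\gamma K/\varepsilon$, after adjusting the constants. Conversely, this error is reached in case (c) as soon as $c\varepsilon\ge Ce^{C\lambda}\log K$.

We close with three complements. First, the threshold can be reached without knowing $K$ or $\varepsilon$. The choice $m=\lfloor k/2\rfloor$ satisfies the assumption of Proposition 3.8 whenever $k\ge14\sqrt{K/\varepsilon}$.

Second, the dictionary need not grow with the number of segments. Suppose that the tuples $(P_{a,j})_a$ come from a fixed finite list. By Proposition 2.1, there is an $n_0$ independent of $c$ such that (10) holds up to an additive $\theta\varepsilon/32$ for all $n\ge n_0$. Proposition 3.8 then holds for all these $n$ and all $c$, with half the exponent.

Third, one may ask that an additional vote never lower the score of a class. This squares the number of neighbors needed.

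**Proposition 3.10.** *Let $K\ge3$. If $k\ge48K/\varepsilon$, the weights $v_i=1/i$ give $R\le Ke^{-2^{-15}c\varepsilon}$ on every $\varepsilon$-separated problem. If $k\le K/(1600\varepsilon)$, there is an $\varepsilon$-separated problem with identically distributed segments on which any fixed nonnegative weights, not all zero, give $\liminf_{c\to\infty}R\ge\frac15$.*

**Proof:** The first claim is Proposition 3.8 with $m=0$. For the second, use the construction of Section 3.2 with $\alpha=\frac45\delta_{x_*}$ and $\beta=\frac15\delta_{8x_*}$. Note that $8x_*\le1/(2k)$.

By (6), $s'$ is a nonzero combination, with nonnegative coefficients, of the functions $t^i(1-t)^{k-1-i}$. So for $0<t\le x_*$,
$$s'(8t)\ge(1-8t)^{k-1}s'(t)>\tfrac12s'(t).$$
With $F(t)=s(2t/3)-s(t/3)$, it follows that $F(8t)>4F(t)$ on the same range. Under class $2i-1$, the expected score of this class minus that of class $2i$, in one segment, is
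$$w_i\,\mathbb E\big[\tfrac45F(Y_ix_*)-\tfrac15F(8Y_ix_*)\big]<0.$$
By the law of large numbers, each of these $I\ge K/5$ classes is misclassified with probability tending to one. $\square$

## 4. A numerical example

Take three classes and segments consisting of one binary coordinate, equal to 1 with probability $\frac13$, $0$ and $1$ in classes 1, 2 and 3 respectively. The posteriors at the two values are $(\frac25,\frac35,0)$ and $(\frac14,0,\frac34)$. Under class 1, the expected score of class 1 minus that of class 2 in one segment is
$$\tfrac23\big(s(\tfrac25)-s(\tfrac35)\big)+\tfrac13s(\tfrac14).$$

Table 1 evaluates this formula for plain counting and for the weights (8) with $m=0$ and $m=1$. For $m=1$ these are $v_1=2-1/k$, $v_2=(k+1)/(4k)$ and $v_i=1/i$ for $i\ge3$. Class 1 beats class 3 in all the cases shown. As $c\to\infty$, class 1 is therefore recognized with probability tending to one for positive entries, and to zero for negative entries.

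| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Plain counting | −0.050 | −0.100 | −0.150 | −0.200 |
| $m=0$ | −0.050 | −0.044 | −0.013 | **0.026** |
| $m=1$ | – | −0.023 | **0.072** | **0.166** |

**Table 1.** Expected margin of the true class per segment. Bold entries lead to the correct decision.

## 5. Conclusion

For two classes, segments and neighbors are interchangeable as long as $k\le1/\varepsilon$. From three classes on, no number of segments and no fixed way of counting can compensate for fewer than order $\sqrt{K/\varepsilon}$ neighbors. That many suffice with explicit weights, which use the same searches as plain counting and need no training. Once $k$ is of order $K/\varepsilon$, it is enough to count the $i$-th vote for a class within a segment as $1/i$.

We have not optimized the constants, and our results assume independent segments and large dictionaries. The exact constant in the threshold, dependent segments, and the behavior of these weights on real features remain to be studied.
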